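\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\su}[1]{\|#1\|_{\mathrm{s}}}
\allowdisplaybreaks

\title{Tight Nash Gap Bounds under Finite-Rate Broadcast in Linear
Quadratic Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

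\begin{document}
\maketitle

\begin{abstract}
We study approximate equilibria of a linear quadratic consensus game in
which each of $N$ agents observes its plant through a fixed threshold
scheduler and an uncoded Gaussian channel. Aggarwal, Zaman and Ba\c{s}ar
gave an $O(N^{-1/2})$ bound on the Nash gap under a contraction
condition. With controllers that use the conditional mean of the state,
we obtain $O(1/N)$ under controllability and observability alone. We then
let a base station, which sees only the channel outputs, broadcast $b$
bits per step. Over all mean-square stable profiles, the least long-run
gain from a centralized deviation is shown to be $\Delta_b^2/N$, up to
constants independent of $N$ and $b$, for an explicit singular value
expression $\Delta_b$. For large heterogeneous populations, this holds
under an invertibility condition weaker than contraction. For identical
agents it needs no such condition, once $b$ reaches a threshold of at
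most $\lceil\log_2(n+1)\rceil$, where $n$ is the state dimension. Modes
on the unit circle can make $\Delta_b$ vanish: for identical scalar
integrators, one bit per step yields arbitrarily small gaps at each fixed
$N$. If their states must be bounded in mean square uniformly in $N$, the
best gap at any fixed $b\ge1$ is $N^{-4/3+o(1)}$.
\end{abstract}

\section{Introduction}
Controllers in a large networked system receive intermittent and noisy
information about their own plants, and even less about the rest of the
population. The mean-field game (MFG) approach \cite{HCM,LL} lets them
act on a deterministic forecast of the population average. The true
average fluctuates around this forecast, so an agent who observes
everyone can gain by deviating. The largest such gain is the Nash gap.

In this paper, we ask how small this gap can be made with a given amount
of communication. We work with the discrete-time game of Aggarwal, Zaman
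and Ba\c{s}ar \cite{AZB}, where each control loop contains a threshold
scheduler and an Additive White Gaussian Noise (AWGN) channel. We allow,
in addition, one common message of $b$ bits per step. The information
structure of \cite{AZB} is the case $b=0$.

\medskip
\noindent\textbf{Related Work:}
The main result of \cite{AZB}, its Theorem~3, bounds the gap by the root
mean-square fluctuation of the average, which is $O(N^{-1/2})$. It
assumes a contraction condition. The later works \cite{AZBB1,AZBB2}
obtain $\epsilon$-Nash results when a base station schedules a shared
network. Nourian and Nair \cite{NN} quantize each agent's own measurement
at high rate, while \cite{NAN} quantizes the agents' parameters.
Rate-cost tradeoffs for a single loop are studied in \cite{KH}.

Without communication constraints, Huang and Yang \cite{HY} proved an
$O(1/N)$ gap against centralized deviations for homogeneous
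finite-horizon games. Liu \cite{Liu} recently obtained that order for
heterogeneous scalar games on a finite horizon. Exact equilibria are
known when deviations are restricted to be decentralized \cite{WZFL}, and
when the average state is shared with infinite precision \cite{AAM}. To
our knowledge, the best gap at the finite rates between no sharing and
perfect sharing has not been determined.

\medskip
\noindent\textbf{Contribution:}
All results assume controllability and observability. Let
$\epsilon^*(N,b)$ be the least gap of a stable $b$-bit profile, in the
sense of Definition~\ref{D1}.

Theorem~\ref{T1} gives $\epsilon^*(N,0)=O(1/N)$. It brings the order
known from \cite{HY,Liu} to the model of \cite{AZB} and removes the
contraction condition.

Our main results, Theorems~\ref{T2} and~\ref{T3}, go below this order.
They give matching upper and lower bounds on $\epsilon^*(N,b)$, jointly
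in $N$ and $b$. The lower bounds allow nonlinear control laws and
randomized broadcast rules with unlimited memory. Theorem~\ref{T2} treats
large heterogeneous populations under an invertibility condition.
Theorem~\ref{T3} treats identical agents with arbitrary dynamics, and its
upper bound needs a few bits when there are modes on the unit circle. For
example, identical agents with a stable invertible state matrix and input
matrix $B$ have
\[
\epsilon^*(N,b)\asymp N^{-1}2^{-2b/\operatorname{rank}B}.
\]
In contrast, identical scalar integrators have $\epsilon^*(N,1)=0$. For
them, Theorem~\ref{T4} finds the optimal exponent $4/3$ when the states
are bounded in mean square uniformly in $N$.

Several ingredients are known. We use companding and volume arguments
from quantization theory \cite{GL}, a density inequality from \cite{BC},
unbiased randomized rounding \cite{ACR,GKMM}, and the idea of
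stabilization with vanishing energy \cite{Lin,PZ}. That unpredictable
noise can be added to solutions of forward-looking equations is familiar
from rational expectations models \cite{BK}. Here we use this freedom to
make quantization noise useless to a deviator.

Section~\ref{S2} sets up the game. Section~\ref{S3} analyzes the tracking
problem and the mean-field equilibrium (MFE), and then proves the
$\epsilon$-Nash bounds. Section~\ref{S4} works out examples, and
Section~\ref{S5} concludes.

\medskip
\noindent\textbf{Notations:}
A prime denotes transposition, $\|\cdot\|$ the 2-norm, and
$\|z\|_S^2=z'Sz$. A matrix is Schur if its spectral radius is below one.
For a process $Z$, put
\[
\su{Z}^2=\sup_k\E\|Z_k\|^2,\quad
\av{Z}^2=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\|Z_k\|^2 .
\]
We call $Z$ bounded if $\su{Z}<\infty$. Positive constants $c,C$ may
depend on the model data, but not on $N$, $b$, time or the profile. We
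write $f\asymp g$ for $cg\le f\le Cg$. For a matrix $L$ with singular
values $\sigma_1\ge\sigma_2\ge\cdots$, define
\begin{equation}\label{Delta}
\Delta_b(L)=\max_j\big(2^{-b}\sigma_1\cdots\sigma_j\big)^{1/j}.
\end{equation}
This is the classical expression for the entropy numbers of a diagonal
operator \cite{GKS}.

\section{Problem Formulation}\label{S2}
Agent $i\in\{1,\dots,N\}$ has a type $\phi_i$ in a set $\Phi$ of $p$
elements. There are $N_\phi\ge2$ agents of type $\phi$, and
$P_N(\phi)=N_\phi/N\to P(\phi)>0$. The plants are
\begin{equation}\label{plant}
X^i_{k+1}=A(\phi_i)X^i_k+B(\phi_i)U^i_k+W^i_k ,
\end{equation}
with $X^i_k\in\R^n$, $U^i_k\in\R^m$ and
$W^i_k\sim\mathcal N(0,\Sigma_w)$. The law of $X^i_0$ depends only on the
type and has finite covariance. The channel noises are
$v^i_k\sim\mathcal N(0,\Sigma_v)$. Initial states and noises are mutually
independent, and their covariances are positive definite. We drop $i$ and
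$\phi$ when they are clear.

Each loop is that of \cite{AZB}, where we take the predictive encoder to
send the prediction error itself. Let $Y_k$ be the decoder output, set
$Y_{-1}=0$ and $U_{-1}=0$, and let
\[
\delta_k=X_k-AY_{k-1}-BU_{k-1}.
\]
Fix $S>0$ and $\alpha\ge0$. The scheduler sets $\gamma_k=1$ if $k=0$ or
$\delta_k'S\delta_k\ge\alpha$, and $\gamma_k=0$ otherwise. The channel
delivers $d_k=\delta_k+v_k$ if $\gamma_k=1$, and is silent otherwise. Let
$\cF^i_k$ be generated by the outputs of channel $i$ up to time $k$,
silences included. The decoder computes
\begin{equation}\label{decoder}
Y_k=AY_{k-1}+BU_{k-1}+\gamma_k\E[\delta_k|\cF^i_k].
\end{equation}
The error $e_k=X_k-Y_k$ therefore obeys
\begin{equation}\label{error}
e_k=\delta_k-\gamma_k\E[\delta_k|\cF^i_k],\qquad
\delta_{k+1}=Ae_k+W_k .
\end{equation}
No control appears in \eqref{error}, so errors and channel outputs do not
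depend on the controls. This is the absence of dual effect observed in
\cite{AZB}.

At time $k$, a base station broadcasts $M_k\in\{1,\dots,2^b\}$, where
$b\ge0$ is an integer. The message is any measurable function of all
channel outputs up to time $k$ and of private seeds $\zeta_{0:k}$. The
seeds are i.i.d.\ uniform and independent of the initial states and
noises. The message arrives without error before the controls are chosen.

A \emph{$b$-bit profile} $\mu$ consists of a broadcast rule and of
control laws for which $U^i_k$ is measurable with respect to
$\cF^i_k\vee\sigma(M_{0:k})$. It is \emph{stable} if every $X^i$ and
$U^i$ is bounded. A \emph{centralized deviation} $\pi^i$ is any control
of agent $i$ adapted to
\[
\cF_k=\cF^1_k\vee\dots\vee\cF^N_k\vee\sigma(M_{0:k}).
\]
This class contains the centralized policies of \cite{AZB}. As in that
paper, a deviator cannot alter its scheduler, encoder or decoder. With
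$Q(\phi)\ge0$ and $R(\phi)>0$, the average cost over $T$ steps is
\[
J_{i,T}=\frac1T\sum_{k<T}\E\Big\{\Big\|X^i_k-\frac1N\sum_jX^j_k
\Big\|_Q^2+\|U^i_k\|_R^2\Big\}.
\]

\begin{definition}\label{D1}
The Nash gap of a stable profile is
\[
\epsilon(\mu)=\max_i\sup_{\pi^i}\limsup_{T\to\infty}
\big[J_{i,T}(\mu)-J_{i,T}(\pi^i,\mu^{-i})\big].
\]
Its infimum over stable $b$-bit profiles is $\epsilon^*(N,b)$.
\end{definition}

The cost in \cite{AZB} is $\limsup_TJ_{i,T}$. Since $\limsup$ is
subadditive, $\mu$ is an $\epsilon(\mu)$-Nash equilibrium in the sense of
that paper. Our lower bounds concern Definition~\ref{D1}; see also
Remark~\ref{R2}.

\section{Mean-Field Games}\label{S3}
We first express the gap through the residual of a tracking law. We then
identify the aggregate signal on which this residual depends, and finally
determine how well that signal can be communicated.

\subsection{Optimal Tracking Control}
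The following is in force throughout.

\begin{assumption}\label{A1}
For each type, $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.
\end{assumption}

Define $\hat X^i_k=Y^i_k+\E[e^i_k|\cF^i_k]$ and, for $k\ge1$,
$\xi^i_k=\E[\delta^i_k|\cF^i_k]-\E[\delta^i_k|\cF^i_{k-1}]$. From
\eqref{plant}--\eqref{error},
\begin{equation}\label{filter}
\hat X^i_{k+1}=A\hat X^i_k+BU^i_k+\xi^i_{k+1}.
\end{equation}
The processes $\xi^i$ are independent across agents and do not depend on
the controls. Independence of the agents and seeds also gives
$\E[X^i_k-\hat X^i_k|\cF_k]=0$ and $\E[\xi^i_{k+1}|\cF_k]=0$. Because of
the threshold, the innovations need not be Gaussian and may have atoms.
The next lemma provides what we need in place of Gaussianity.

\begin{lemma}\label{L1}
For each agent, the following hold.

(i) For every $q\ge1$, $\sup_{k\ge1}\E\|\xi_k\|^q\le C_q$.

(ii) The channel outputs up to time $k$ are almost surely determined by
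$(Y_{0:k},U_{0:k-1})$.

(iii) For $k\ge1$, there is an event $E^i_k\in\cF^i_k$ with
$\Pb(E^i_k)\ge c$ such that, given $\cF^i_{k-1}$ and $E^i_k$, the vector
$\xi_k$ has a density bounded by $C$.
\end{lemma}

\begin{proof}
\textbf{Part 1:} If $\gamma_k=0$, then $\|e_k\|_S^2<\alpha$. If
$\gamma_k=1$, then $\delta_k=d_k-v_k$, so $e_k=\E[v_k|\cF^i_k]-v_k$. Thus
all moments of $e_k$, and hence of $\delta_{k+1}$, are bounded in $k$.
This gives (i).

\textbf{Part 2:} Condition on $\cF^i_{k-1}$. Let $\psi(d)$ and
$\Lambda(d)$ be the mean and covariance of $\delta_k$ given $\gamma_k=1$
and $d_k=d$. This posterior is equivalent to the prior restricted to the
transmission region, so $\Lambda(d)>0$. Differentiating Bayes' formula
gives the Jacobian identity (cf.\ \cite{HN})
\[
D\psi(d)=\Lambda(d)\Sigma_v^{-1}.
\]
Hence $\Sigma_v^{-1}\psi$ has a positive definite Jacobian on $\R^n$, and
$\psi$ is injective. As $d_k$ has a density, $\psi(d_k)\ne0$ almost
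surely. The correction $\gamma_k\psi(d_k)$ in \eqref{decoder} therefore
determines the channel output, and (ii) follows by induction.

\textbf{Part 3:} For $k\ge1$, the prior density of
$\delta_k=Ae_{k-1}+W_{k-1}$ is at most $C$. Let $f(d)$ be the conditional
subprobability density of $d_k$ on $\{\gamma_k=1\}$. By Bayes' formula,
the posterior density is at most $C/f(d)$. Its entropy thus lies between
$\log(f(d)/C)$ and $\frac12\log\det(2\pi e\Lambda(d))$, which gives
$\det D\psi(d)\ge cf(d)^2$.

Let $E=\{\gamma_k=1,\ f(d_k)\ge h\}$. By a change of variables, on $E$
the vector $\xi_k=\psi(d_k)-\E[\delta_k|\cF^i_{k-1}]$ has conditional
subprobability density $f/\det D\psi\le C/h$.

Next, $\Pb(\gamma_k=1)\ge c_0:=\inf_z\Pb(\|z+W_0\|_S^2\ge\alpha)$. Here
$c_0>0$, since the function minimized is positive, continuous, and tends
to one at infinity. Moreover,
\[
\Pb(\gamma_k=1,\ f(d_k)<h)\le\Pb(\|\delta_k+v_k\|>t)+h(2t)^n .
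\]
By Part 1 we can fix $t$, and then $h$, so that this is at most $c_0/2$
for all $k$. The event $E^i_k=E\cap\{\Pb(E|\cF^i_{k-1})\ge c_0/4\}$ has
probability at least $c_0/4$ and satisfies (iii).
\end{proof}

\begin{remark}\label{R1}
By (ii), a controller with the information of \cite{AZB} can compute
$\hat X_k$. It equals $Y_k$ at transmission times. Lemma~1(ii) of
\cite{AZB} treats $Y_k$ as the conditional mean at silent times too, on
the ground that silence brings no information. For $\alpha>0$, however,
silence reveals that $\|\delta_k\|_S^2<\alpha$, and the conditional law
of $\delta_k$ need not be symmetric. We therefore use $\hat X_k$ and do
not rely on that lemma.
\end{remark}

Put $\theta=1-1/N$ and $\tilde Q=\theta Q$. For each type, let $K>0$ be
the stabilizing solution of $K=\tilde Q+A'KH$, where
\begin{gather*}
\Omega=R+B'KB,\qquad \Gamma=\Omega^{-1}B',\\
\Pi=\Gamma KA,\qquad H=A-B\Pi .
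\end{gather*}
These matrices are smooth in $\theta\in[\frac12,1]$, and $\|H^k\|$ decays
exponentially, uniformly in $\theta$. A subscript $\infty$ will refer to
$\theta=1$ and $P_N=P$.

On bounded $\cF_k$-adapted processes, define
$(\F Z)_k=\E[Z_{k+1}|\cF_k]$. This operator increases neither
$\su{\cdot}$ nor $\av{\cdot}$. For a stable profile, let
$\bar X=\frac1N\sum_j\hat X^j$ and
\begin{align}
g^\phi&=\sum_{l\ge0}(H(\phi)')^l\tilde Q(\phi)\F^l\bar X,\label{g}\\
\rho^i&=U^i+\Pi\hat X^i-\Gamma\F g^{\phi_i}.\label{rho}
\end{align}

\begin{proposition}\label{P1}
For every stable profile, $\epsilon(\mu)\asymp\max_i\av{\rho^i}^2$.
\end{proposition}

\begin{proof}
Let a deviation add $\tilde U_k$ to the control of agent $i$. We may take
$\tilde U_k$ square integrable, since otherwise the cost is eventually
infinite. The state changes by $\tilde X_k$, where $\tilde X_0=0$ and
\[
\tilde X_{k+1}=H\tilde X_k+Bw_k,\qquad w_k=\tilde U_k+\Pi\tilde X_k .
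\]
The messages and the other agents' states do not change. Thus the
tracking error changes by $\theta\tilde X_k$, and the total gain over $T$
steps is $-2\ell_T-q_T^\circ$, where
\begin{align*}
\ell_T&=\sum_{k<T}\E\{\tilde X_k'\tilde Q(\hat X_k-\bar X_k)
        +\tilde U_k'RU_k\},\\
q_T&=\sum_{k<T}\E\{\|\tilde X_k\|_{\tilde Q}^2+\|\tilde U_k\|_R^2\},
\end{align*}
and $q_T^\circ\in[q_T/2,q_T]$ is the latter sum with $\theta\tilde Q$ in
place of $\tilde Q$. The Riccati equation gives the identity
\begin{multline*}
x'\tilde Qy+u'Rv=(u+\Pi x)'\Omega(v+\Pi y)\\
+x'Ky-(Ax+Bu)'K(Ay+Bv).
\end{multline*}
Since $g=\tilde Q\bar X+H'\F g$ and $\tilde X_{k+1}$ is
$\cF_k$-measurable,
\[
\E\tilde X_k'\tilde Q\bar X_k
=\E\{\tilde X_k'g_k-\tilde X_{k+1}'g_{k+1}+w_k'B'(\F g)_k\}.
\]
Summing and using \eqref{filter}, we obtain
\begin{align}
\ell_T&=\sum_{k<T}\E w_k'\Omega\rho^i_k
        -\E\tilde X_T'(K\hat X_T-g_T),\label{lin}\\
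q_T&=\sum_{k<T}\E\|w_k\|_\Omega^2-\E\|\tilde X_T\|_K^2.\label{quad}
\end{align}

For $T\ge n$, observability over the last $n$ steps gives
$\E\|\tilde X_T\|^2\le Cq_T$. By \eqref{quad},
$\sum_{k<T}\E\|w_k\|^2\le Cq_T$ as well. Put
$\varrho_T=\sum_{k<T}\E\|\rho^i_k\|^2$. By \eqref{lin}, the gain is at
most
\[
C\sqrt{q_T}\,\big(\sqrt{\varrho_T}+O(1)\big)-q_T/2\le C\varrho_T+O(1),
\]
where $O(1)$ is bounded in $T$. Conversely, choose $w=-\rho^i$. Then
$\tilde X$ is bounded, and \eqref{lin}--\eqref{quad} show that the gain
is at least $\sum_{k<T}\E\|\rho^i_k\|_\Omega^2-O(1)$. Dividing by $T$
completes the proof.
\end{proof}

\begin{remark}\label{R2}
If $\varrho_T/T$ converges for each agent, the last deviation lowers
$\limsup_TJ_{i,T}$ by at least $c\av{\rho^i}^2$. For such profiles, our
lower bounds also hold for the gap used in \cite{AZB}.
\end{remark}

\subsection{MFE Analysis}
Average $\hat X^i$, $U^i+\Pi\hat X^i$, $\xi^i$ and $\rho^i$ within each
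type, and stack the results into $x$, $V$, $\bar\xi$ and $\bar\rho$,
respectively. Stack the $g^\phi$ into $g$. Let $\bH,\bB,\bG$ be block
diagonal with blocks $H,B,\Gamma$, and let $\bQ$ have $(\phi,\phi')$
block $\tilde Q(\phi)P_N(\phi')$. Then
\begin{equation}\label{agg}
\begin{gathered}
x_{k+1}=\bH x_k+\bB V_k+\bar\xi_{k+1},\\
g=\bQ x+\bH'\F g,\qquad \bar\rho=V-\bG\F g .
\end{gathered}
\end{equation}
Suppose that matrices $G,L,\cA$ satisfy
\begin{equation}\label{alg}
G=\bQ+\bH'G\cA,\quad L=\bG G\cA,\quad \cA=\bH+\bB L .
\end{equation}
Set $r=V-Lx$ and $s=\F(Gx-g)$. Since $\F x=\cA x+\bB r$, we have
$G\cA x-\F g=s-G\bB r$. Substituting in \eqref{agg} gives
\begin{equation}\label{rs}
\bar\rho=r+\bG(s-G\bB r),\qquad s=\bH'\F(s-G\bB r).
\end{equation}
The process $r$ consists of the type averages of
\begin{equation}\label{ri}
r^i:=U^i+\Pi\hat X^i-(Lx)^{\phi_i}
=r^{\phi_i}+\rho^i-\bar\rho^{\phi_i}.
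\end{equation}
We now solve \eqref{alg}, first for heterogeneous and then for identical
agents. Define $\cT_N=\sum_\phi P_N(\phi)\cT^\phi$ on sequences in
$\R^n$ by
\[
(\cT^\phi Z)_k=\sum_{j<k}H^{k-1-j}B\Gamma
\sum_{l\ge0}(H')^l\tilde QZ_{j+1+l}.
\]
Its limit $\cT_\infty$ is the linear part of the MFE map of \cite{AZB}.

\begin{assumption}\label{A2}
$I-\cT_\infty$ is invertible on $\ell^2$.
\end{assumption}

The contraction condition \cite[Assumption~2]{AZB} requires
$\|H_\infty(\phi)\|+\kappa_0<1$ for all $\phi$, where
\[
\kappa_0=\sum_\phi P(\phi)
\frac{\|Q\|\,\|B\Gamma_\infty\|}{(1-\|H_\infty\|)^2}.
\]
It gives $\|\cT_\infty\|\le\kappa_0<1$ on $\ell^2$ and on $\ell^\infty$,
and so implies Assumption~\ref{A2}.

Assumption~\ref{A2} also holds without any smallness, if all $Q(\phi)$
are positive multiples of one $Q_0>0$ and some $A(\phi)$ has no
eigenvalue on the unit circle. To see this, take $\theta=1$,
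$Z\in\ell^2$ and $X=\cT^\phi Z$, with $U$ the associated tracking
control. The computation of \eqref{lin}, with zero residual, gives
\[
\textstyle\sum_k(\|X_k\|_Q^2+\|U_k\|_R^2)=\sum_kX_k'QZ_k .
\]
Hence $\|\cT^\phi\|\le1$ in the $Q_0$-weighted $\ell^2$ norm. For the
type with no eigenvalue on the circle, Parseval's identity gives
$\|X\|_{\ell^2}\le C\|U\|_{\ell^2}$, so $\|\cT^\phi\|<1$. Thus
$\|\cT_\infty\|<1$ in that norm.

\begin{proposition}\label{P2}
Under Assumptions~\ref{A1}--\ref{A2}, there is $N_0$ such that, for
$N\ge N_0$, \eqref{alg} has a unique solution with $\cA$ Schur. For this
solution and every stable profile,
$\epsilon(\mu)\asymp\max_i\av{r^i}^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Since $\cT_N\to\cT_\infty$ in norm,
$\|(I-\cT_N)^{-1}\|\le C$ for $N\ge N_0$. Consider \eqref{agg} for
deterministic sequences, with $\bar\xi=0$ and with $x_0$ and
$\bar\rho\in\ell^2$ prescribed. Eliminating $g$ and $V$ leaves the
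equation
\[
((I-\cT_N)\bar X)_k=\sum_\phi P_N(\phi)\Big(H^kx_0^\phi
+\sum_{j<k}H^{k-1-j}B\bar\rho^\phi_j\Big),
\]
and $\bar X$ determines $g$, $V$ and $x$. So there is a unique $\ell^2$
solution, and
\begin{equation}\label{det}
\|(x,g,V)\|_{\ell^2}\le C(\|x_0\|+\|\bar\rho\|_{\ell^2}).
\end{equation}
For $\bar\rho=0$, write $g_0=Gx_0$, $V_0=Lx_0$ and $x_1=\cA x_0$. By
uniqueness, the same relations hold at every time. This gives
\eqref{alg}, with $\cA$ Schur and $\|G\|\le C$. Conversely, each solution
of \eqref{alg} with $\cA$ Schur generates these $\ell^2$ solutions, so it
is unique.

\textbf{Step 2:} By \eqref{rs}, $\bar\rho=\Psi(\F)r$, where
\[
\Psi(z)=I-\bG(I-z\bH')^{-1}G\bB .
\]
For $|z|<1$, take the complex deterministic sequence $r_k=z^kr_0$, with
$x_0=0$, $x_{k+1}=\cA x_k+\bB r_k$ and $V=Lx+r$. Its residual is
$z^k\Psi(z)r_0$, so \eqref{det} gives $\|r_0\|\le C\|\Psi(z)r_0\|$. Thus
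$\|\Psi^{-1}\|\le C$ on the closed unit disk.

The function $\Psi$ and its derivative are bounded on a larger disk,
uniformly in $N$. Hence $\Psi^{-1}$ is analytic and bounded by $C$ on
$|z|\le1+c$, and the norms of its Taylor coefficients sum to at most $C$.
For bounded processes, it follows that $r=\Psi^{-1}(\F)\bar\rho$ and
$\av{r}\asymp\av{\bar\rho}$. Now apply \eqref{ri} and
Proposition~\ref{P1}.
\end{proof}

For identical agents ($p=1$) we dispense with Assumption~\ref{A2}. Let
$K_0$ be the monotone limit, as $t\downarrow0$, of the stabilizing
Riccati solution with state weight $tQ$. Put
\[
\Omega_0=R+B'K_0B,\quad \Pi_0=\Omega_0^{-1}B'K_0A,
\]
and $A_0=A-B\Pi_0$. By continuity, $K_0=A'K_0A_0$ and $A_0$ has spectral
radius at most one. Split $\R^n=\mathcal E_s\oplus\mathcal E_c$ into the
spectral subspaces of $A_0'$ for the eigenvalues inside and on the unit
circle. Let $n_c=\dim\mathcal E_c$, and let $\cP$ be the orthogonal
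projection of $\R^m$ with kernel $\Omega_0^{-1}B'\mathcal E_c$. None of
these objects depends on $N$.

\begin{proposition}\label{P3}
Let $p=1$. Then $G=K-K_0$, $L=\Pi-\Pi_0$ and $\cA=A_0$ solve
\eqref{alg}, and $\Omega_0L=B'GH$. Every stable profile satisfies
\begin{align}
\Omega\bar\rho&=\Omega_0r+B's,\label{h1}\\
s&=\F(H's-L'\Omega_0r)=\F(A_0's-L'\Omega\bar\rho).\label{h2}
\end{align}
\end{proposition}

\begin{proof}
Clearly $A_0=H+BL$. Using $R\Pi=B'KH$ and $R\Pi_0=B'K_0A_0$, we get
\begin{align*}
\Omega L&=B'KA_0-R\Pi_0=B'GA_0,\\
H'KA_0&=K-\tilde Q-\Pi'R\Pi_0,\\
H'K_0A_0&=K_0-\Pi'R\Pi_0 .
\end{align*}
These give \eqref{alg}. Since $\Omega_0=\Omega-B'GB$, we have
$\Omega_0L=B'G(A_0-BL)=B'GH$. Substitution in \eqref{rs} yields
\eqref{h1} and \eqref{h2}.
\end{proof}

\subsection{$\epsilon$-Nash Equilibrium}
We begin with the case of no broadcast.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, the profile $U^i=-\Pi(\phi_i)\hat X^i$ is
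stable and has gap at most $C/N$. Under the contraction condition of
\cite{AZB}, the same holds for the MFE policy of that paper with $Y$
replaced by $\hat X$.
\end{theorem}

\begin{proof}
By \eqref{filter}, the $\hat X^i$ are independent, satisfy
$\su{\hat X^i}\le C$, and have means tending to zero. Thus
$\av{\bar X}^2\le C/N$. Since
$\av{\rho^i}=\av{\Gamma\F g^{\phi_i}}\le C\av{\bar X}$,
Proposition~\ref{P1} gives the first claim.

Under the contraction condition, the MFE trajectory is the unique bounded
solution of $(I-\cT_\infty)Z=(\sum_\phi P(\phi)H_\infty^k\E X_0^\phi)_k$,
where $\E X_0^\phi$ is the initial mean of type $\phi$. It lies in
$\ell^2$. The MFE policy is therefore $-\Pi_\infty\hat X^i$ plus a
deterministic term tending to zero. The preceding argument applies, and
$\rho^i$ acquires the term $(\Pi-\Pi_\infty)\hat X^i$, whose seminorm is
$O(1/N)$.
\end{proof}

To do better, we use controls $U^i=-\Pi\hat X^i+V^{\phi_i}$ with $V_k$
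computed from $M_{0:k}$. Such a profile is stable if $V$ is bounded. We
split $x_k=\check x_k+y_k+\bH^kx_0$, where
\begin{equation}\label{split}
\check x_{k+1}=\bH\check x_k+\bB V_k,\qquad
y_{k+1}=\bH y_k+\bar\xi_{k+1},
\end{equation}
and $\check x_0=y_0=0$. Every agent knows $\check x$. The base station
knows $y$, which does not depend on the controls. Lemma~\ref{L1}(i) and
the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{mom}
\sup_k\E\|\sqrt N\,y_k\|^q\le C_q\qquad(q\ge2).
\end{equation}

For the converse we use the following result \cite[Theorem~1]{BC}. Let
$\mathsf M(Z)$ be the essential supremum of the density of $Z$, or
$\infty$ if there is no density. For independent vectors $Z_j$ in $\R^n$,
\begin{equation}\label{BCeq}
\textstyle\mathsf M(\sum_jZ_j)^{-2/n}\ge e^{-1}\sum_j\mathsf M(Z_j)^{-2/n}.
\end{equation}

\begin{lemma}\label{L2}
Let $L$ be any matrix with $pn$ columns. The constants below do not
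depend on $L$.

(i) There is a function $\mathsf q_k$ of $y_k$, taking at most $2^b$
values, with $\su{\mathsf q-Ly}\le C\Delta_b(L)/\sqrt N$.

(ii) Fix a $b$-bit profile, a time $k\ge1$, and a set $\mathcal I$
containing one agent of each type. If $Z$ is measurable with respect to
$\cF_{k-1}\vee\bigvee_{i\in\mathcal I}\cF^i_k\vee\sigma(M_k)$, then
\[
\E\|Z-Lx_k\|^2\ge c\,\Delta_b(L)^2/N .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta:=\Delta_b(L)>0$.

\textbf{Part 1:} To quantize a scalar $t$ with at most $l$ levels, round
$t/(1+|t|)$ toward zero to a multiple of $1/\lceil l/2\rceil$, and invert
the map. The error is at most $2(1+|t|)^2/l$. Apply this to the
coordinate of $\sqrt Ny_k$ along the $j$th right singular vector of $L$,
with $l_j=\max\{1,\lfloor\sigma_j/\Delta\rfloor\}$. By \eqref{Delta},
$\prod_jl_j\le2^b$. Also $\sigma_j/l_j\le2\Delta$. Multiplying the
quantized vector by $L/\sqrt N$ and using \eqref{mom} with $q=4$ gives
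(i).

\textbf{Part 2:} Let $\mathcal K$ be generated by the seeds, all
$\cF^j_{k-1}$, the $\cF^i_k$ with $i\in\mathcal I$, and the events
$E^j_k$ with $j\notin\mathcal I$. Then $Z$ takes one of $2^b$ values,
each of them $\mathcal K$-measurable. Moreover, $x_k-w/\sqrt N$ is
$\mathcal K$-measurable, where
\[
w^\phi=\frac{\sqrt N}{N_\phi}\sum_{j\notin\mathcal I,\ \phi_j=\phi}\xi^j_k,
\qquad \E\|w\|^2\le C .
\]
Within each type, the fraction of these agents for which $E^j_k$ occurs
has mean at least $c$. It is therefore at least $c/2$ with probability at
least $c/2$. By independence, the event $\mathcal G\in\mathcal K$ that
this happens for all types has probability at least some $c_1>0$.

Given $\mathcal K$, the $\xi^j_k$ with $j\notin\mathcal I$ are
independent. On $\mathcal G$, at least $cN$ of them in each type have
densities bounded by $C$. By \eqref{BCeq}, the conditional density of $w$
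on $\R^{pn}$ is then at most $C$.

Fix $t$ with $\Pb(\|w\|>t)\le c_1/4$, and let $j$ attain the maximum in
\eqref{Delta}. In singular coordinates, for any $a$ the set
$\{w:\|w\|\le t,\ \|Lw-a\|\le h\Delta\}$ has volume at most
\[
(2t)^{pn-j}\frac{(2h\Delta)^j}{\sigma_1\cdots\sigma_j}
=(2t)^{pn-j}(2h)^j2^{-b}.
\]
A union bound over the values of $Z$ gives, for $h\le1$,
\[
\Pb\big(\mathcal G,\ \|w\|\le t,\
\sqrt N\|Z-Lx_k\|\le h\Delta\big)\le Ch .
\]
Choose $h$ with $Ch\le c_1/4$. Then $\|Z-Lx_k\|>h\Delta/\sqrt N$ with
probability at least $c_1/2$, which proves (ii).
\end{proof}

We can now state the main result for heterogeneous agents.

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1}--\ref{A2}, let $L=L_N$ and $N_0$ be as in
Proposition~\ref{P2}. For all $N\ge N_0$ and $b\ge0$,
\[
\epsilon^*(N,b)\asymp\Delta_b(L)^2/N .
\]
\end{theorem}

\begin{proof}
Broadcast $\mathsf q_k$ from Lemma~\ref{L2}(i), and let
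$V=L\check x+\mathsf q$. Then
$\check x_{k+1}=\cA\check x_k+\bB\mathsf q_k$, so the profile is stable.
We have $r^i=r^{\phi_i}$ and $r_k=\mathsf q_k-Ly_k-L\bH^kx_0$.
Proposition~\ref{P2} gives the upper bound.

For an arbitrary stable $b$-bit profile, apply Lemma~\ref{L2}(ii) to
$Z=(U^i_k+\Pi\hat X^i_k)_{i\in\mathcal I}$. It gives
$\sum_{i\in\mathcal I}\E\|r^i_k\|^2\ge c\Delta_b(L)^2/N$ for all $k\ge1$.
Proposition~\ref{P2} gives the lower bound.
\end{proof}

Modes on the unit circle behave differently. Equation \eqref{h2}
constrains only conditional means, so unpredictable noise may be added to
$s$ along $\mathcal E_c$. This noise accumulates, but it can be removed
by an arbitrarily small correction. The next lemma supplies that
correction.

\begin{lemma}\label{L3}
Let $(\mathsf A,\mathsf B)$ be controllable, with $\mathsf A$ of size $D$
and spectral radius at most one. Consider
\[
z_{k+1}=\mathsf Az_k+\mathsf B\nu_k+f_{k+1},\qquad z_0=f_0=0 .
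\]
For each $\eta\in(0,1)$, there is a causal convolution rule
$\nu=\mathcal N_\eta*f$ under which $z=\mathcal Z_\eta*f$, where both
$\mathcal N_\eta$ and $\eta^D\mathcal Z_\eta$ have $\ell^1$ norm at most
$C$ and $\ell^2$ norm at most $C\sqrt\eta$. Here $C$ depends only on
$(\mathsf A,\mathsf B)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the delay variable. Fix $\mathsf K$ with
$\mathsf A-\mathsf B\mathsf K$ Schur, and put
$\mathcal Z_0=(I-\lambda(\mathsf A-\mathsf B\mathsf K))^{-1}$. With
$a_1,\dots,a_D$ the eigenvalues of $\mathsf A$, let
\[
\beta=\frac{\det(I-\lambda\mathsf A)}{\det(I-(1-\eta)\lambda\mathsf A)}
=\prod_j\Big(1-\frac{\eta a_j\lambda}{1-(1-\eta)a_j\lambda}\Big).
\]
Choose $\mathcal N_\eta=-(1-\beta)\mathsf K\mathcal Z_0$. Since
$(I-\lambda\mathsf A)\mathcal Z_0=I-\lambda\mathsf B\mathsf K\mathcal Z_0$,
we get
\[
\mathcal Z_\eta=(1-\beta)\mathcal Z_0+
\frac{\operatorname{adj}(I-\lambda\mathsf A)}
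     {\det(I-(1-\eta)\lambda\mathsf A)} .
\]
The coefficients of $\eta/(1-(1-\eta)a_j\lambda)$ have $\ell^1$ norm at
most $1$ and $\ell^2$ norm at most $\sqrt\eta$. Expanding $1-\beta$ and
applying Young's convolution inequality gives the bounds.
\end{proof}

\begin{theorem}\label{T3}
Let $p=1$ and let Assumption~\ref{A1} hold. Put $L=\Pi-\Pi_0$ and
$b_0=\lceil\log_2(n_c+1)\rceil$. For all $N\ge2$ and $b\ge b_0$,
\[
\epsilon^*(N,b)\asymp\Delta_b(\cP L)^2/N .
\]
The lower bound also holds for $b<b_0$. In particular, if $\cP L=0$, then
$\epsilon^*(N,b_0)=0$.
\end{theorem}

\begin{proof}
We prove the lower bound, construct a profile, and then estimate its gap.

\textbf{Step 1:} Let $s^\circ$ be the component of $s$ in $\mathcal E_s$.
Projecting \eqref{h2} along $\mathcal E_c$ and summing a geometric series
gives $\av{s^\circ}\le C\av{\bar\rho}$. By \eqref{h1},
$\cP r=\cP\Omega_0^{-1}(\Omega\bar\rho-B's^\circ)$. Hence \eqref{ri} and
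Proposition~\ref{P1} give $\av{\cP r^1}^2\le C\epsilon(\mu)$, where $r^1$
belongs to agent $1$. Lemma~\ref{L2}(ii), applied to $\cP L$ and
$Z=\cP(U^1_k+\Pi\hat X^1_k)$, proves the lower bound.

\textbf{Step 2:} Let $\Theta$ be the inverse of $A_0'$ on $\mathcal E_c$.
By the definition of $\cP$, there is a linear map
$\Xi:\R^n\to\mathcal E_c$ with $\|\Xi\|\le C$ and
$\Omega_0^{-1}B'\Xi=(I-\cP)L$. Put $a_k=(\Theta\Xi-\Xi H)y_k$.

Each message has two parts. The first uses $b-b_0$ bits for the
quantization $\mathsf q_k$ of $\cP Ly_k$ from Lemma~\ref{L2}(i). Note
that $\Delta_{b-b_0}\le2^{b_0}\Delta_b$.

For the second, fix a simplex in $\mathcal E_c$ containing the unit ball,
and scale it by $\tau/\sqrt N$, where $\tau\ge1$. At time $k+1$, use the
fresh seed to draw a vertex $\chi_{k+1}$, and send it with $b_0$ bits.
The probabilities are the barycentric coordinates of $a_k$ if
$\|a_k\|\le\tau/\sqrt N$, and those of $0$ otherwise. Set $\chi_0=0$. By
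\eqref{mom}, for every $q\ge1$,
\begin{equation}\label{chi}
\su{\chi}\le\frac{C\tau}{\sqrt N},\qquad
\su{\F\chi-a}\le\frac{C_q\tau^{-q}}{\sqrt N}.
\end{equation}
If $n_c=0$, all objects with values in $\mathcal E_c$ are zero. The
agents compute $\check s_k\in\mathcal E_c$ and $V_k$ from
\begin{align*}
\check s_{k+1}&=\Theta\check s_k+\nu^{(2)}_k+\chi_{k+1},
   \qquad\check s_0=0,\\
V_k&=L\check x_k+\mathsf q_k-\Omega_0^{-1}B'\check s_k+\nu^{(1)}_k ,
\end{align*}
where $\nu=(\nu^{(1)},\nu^{(2)})$ is to be chosen. By \eqref{split},
\[
\check x_{k+1}=A_0\check x_k-B\Omega_0^{-1}B'\check s_k
+B\nu^{(1)}_k+B\mathsf q_k .
\]
Thus $z=(\check x,\check s)$ follows a block triangular system of
dimension $D=n+n_c$, with diagonal blocks $A_0,\Theta$ and forcing
$f_{k+1}=(B\mathsf q_k,\chi_{k+1})$. Its matrices do not depend on $N$.
It is controllable, because $(A_0,B)$ is controllable and $\check s$ is
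fully actuated. Choose $\nu$ by Lemma~\ref{L3}. Then $V_k$ is a function
of $M_{0:k}$ and $V$ is bounded, so we have a stable $b$-bit profile.

\textbf{Step 3:} Write $f_{k+1}$ as
\begin{multline*}
(B\cP Ly_k,\ a_k)+(0,\ \chi_{k+1}-(\F\chi)_k)\\
+(B(\mathsf q_k-\cP Ly_k),\ (\F\chi)_k-a_k).
\end{multline*}
The first term is a uniformly stable filter of the martingale differences
$\bar\xi$. The second is itself a martingale difference. By
orthogonality, the $\ell^2$ bounds of Lemma~\ref{L3} apply to these two.
For the third we use the $\ell^1$ bounds. With
\[
\vartheta=N^{-1/2}\big(\Delta_b(\cP L)+\tau\sqrt\eta+C_q\tau^{-q}\big),
\]
we obtain
\begin{equation}\label{nuz}
\su{\nu}\le C\vartheta,\qquad \su{z}\le C\eta^{-D}\vartheta .
\end{equation}
Now let $\tilde s=\check s+\Xi y$, and define
$\omega^{(1)}=\Omega_0r+B'\tilde s$ and
$\omega^{(2)}=\tilde s-A_0'\F\tilde s$. The construction gives
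\begin{align*}
\omega^{(1)}_k&=\Omega_0\big(\mathsf q_k-\cP Ly_k+\nu^{(1)}_k-LH^kx_0\big),\\
\omega^{(2)}&=-A_0'\big(\nu^{(2)}+\F\chi-a\big).
\end{align*}
Both have $\av{\cdot}$ at most $C\vartheta$. By \eqref{h2} and
$H=A_0-BL$,
\[
(I-H'\F)(\tilde s-s)=\omega^{(2)}+L'\F\omega^{(1)},
\]
so $\av{\tilde s-s}\le C\vartheta$. By \eqref{h1},
$\Omega\bar\rho=\omega^{(1)}+B'(s-\tilde s)$. Since $\rho^i=\bar\rho$ for
all $i$, Proposition~\ref{P1} yields
\begin{equation}\label{final}
\epsilon(\mu)\le C\vartheta^2 .
\end{equation}
Letting $\eta\to0$ and then $\tau\to\infty$ completes the proof.
\end{proof}

\section{Examples}\label{S4}
In this section we evaluate Theorem~\ref{T3} for several classes of
identical agents. If $\cP L$ has constant rank $\varkappa\ge1$ for
$\theta\in[\frac12,1]$, its nonzero singular values are bounded above and
below. For $b\ge b_0$, we then have
\begin{equation}\label{law}
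\epsilon^*(N,b)\asymp N^{-1}2^{-2b/\varkappa}.
\end{equation}
So, for $h>1$, a gap of $N^{-h}$ requires and is achieved with
$\frac\varkappa2(h-1)\log_2N+O(1)$ bits per step.

\emph{Stable plants.} If $A$ is Schur, then $K_0=0$, $b_0=0$ and
$\cP L=\Gamma KA$. If $A$ is also invertible, \eqref{law} holds with
$\varkappa=\operatorname{rank}B$.

\emph{Unstable scalar plants.} Let $n=m=1$ and $|A|>1$. Then $K_0\ne0$,
so $A_0=1/A$ and $b_0=0$. By \eqref{alg},
$L=\Gamma\tilde QA_0/(1-HA_0)\ne0$, and \eqref{law} holds with
$\varkappa=1$.

\emph{Single-input plants with a mode on the circle.} Let $m=1$ and
$Av=\lambda v$, with $v\ne0$ and $|\lambda|=1$. The identity
$K_0=A'K_0A-\Pi_0'\Omega_0\Pi_0$ gives $\Pi_0v=0$. Hence $A_0v=\lambda v$
and $n_c\ge1$. By controllability, $B'\mathcal E_c\ne\{0\}$, so $\cP=0$.
Thus $\epsilon^*(N,b)=0$ for every $N\ge2$ as soon as $2^b\ge n+1$. This
includes every single-input chain of integrators.

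The last statement concerns an infimum, and the state bound in
\eqref{nuz} deteriorates as the gap tends to zero. For the basic
consensus model, we now determine what remains when the states have to
stay bounded as $N$ grows.

\begin{theorem}\label{T4}
Let $p=n=m=1$, $A=1$, $B\ne0$ and $Q>0$.

(i) For each $\kappa\in(0,1)$, there are stable one-bit profiles with
$\epsilon(\mu)\le C_\kappa N^{-4/3+\kappa}$. Their states and controls
differ from those of the first profile of Theorem~\ref{T1} by $o(1)$ in
$\su{\cdot}$ as $N\to\infty$.

(ii) Fix $b$ and $C_0$. Every stable $b$-bit profile with
$\max_i\av{X^i}\le C_0$ has $\epsilon(\mu)\ge c_{b,C_0}N^{-4/3}$.
\end{theorem}

\begin{proof}
Here $K_0=0$, $A_0=1$, $L=\Pi$, $\cP=0$, $b_0=1$ and $D=2$.

\textbf{Part 1:} In the proof of Theorem~\ref{T3}, take
$\tau=N^{\kappa/3}$ and $\eta=N^{(\kappa-1)/3}$. Choose $q$ so that
$\tau^{-q}\le\sqrt\eta$. Then $\vartheta^2\le C_\kappa N^{-4/3+\kappa}$,
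and \eqref{final} bounds the gap. By \eqref{nuz},
$\su{z}^2\le C_\kappa N^{-\kappa/3}$. Hence $\su{V}\to0$, which proves
(i).

\textbf{Part 2:} Constants may now depend on $b$ and $C_0$. Write
$\epsilon=\epsilon(\mu)$. The process $r=V-\Pi x$ is the average control,
and $\av{x}\le C_0$ by Jensen's inequality. By \eqref{h2},
$(I-\F)s=-\Pi\Omega\F\bar\rho$. With \eqref{h1}, this gives
\begin{equation}\label{drift}
\av{(I-\F)r}\le C\sqrt\epsilon .
\end{equation}
Since $\F x=x+Br$,
\begin{multline*}
\E x_{k+1}r_{k+1}-\E x_kr_k=B\,\E r_k^2\\
-\E(\F x)_k((I-\F)r)_k+\E\bar\xi_{k+1}r_{k+1}.
\end{multline*}
The left side telescopes to a bounded quantity. Thus
$|B|\av{r}^2\le C\sqrt\epsilon+C\av{r}/\sqrt N$, and so
\begin{equation}\label{power}
\av{r}^2\le C(\sqrt\epsilon+1/N).
\end{equation}
Next, let $\iota_{k+1}=r_{k+1}-(\F r)_k$. Summing
$\E\iota_{k+1}^2=\E r_{k+1}^2-\E(\F r)_k^2$ and using \eqref{drift}, we
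get
\[
\av{\iota}^2\le2\av{r}\av{(I-\F)r}\le C\av{r}\sqrt\epsilon .
\]
Apply Lemma~\ref{L2}(ii) to $Z=U^1_k+\Pi\hat X^1_k-(\F r)_{k-1}$. By
\eqref{ri}, $Z-\Pi x_k=\iota_k+\rho^1_k-\bar\rho_k$. Since $|\Pi|\ge c$,
the lemma and \eqref{power} give
\[
c/N\le\av{\iota}^2+\epsilon
\le C\big(\epsilon^{3/4}+\sqrt{\epsilon/N}+\epsilon\big).
\]
One of the last three terms is therefore at least $c/N$, and in each case
$\epsilon\ge cN^{-4/3}$.
\end{proof}

\section{Conclusion}\label{S5}
For the game of \cite{AZB} with uncoded predictive transmission, we have
obtained an $O(1/N)$ Nash gap without a contraction condition. We have
also determined, up to constants, the least gap of a stable profile with
a $b$-bit broadcast. This was done for large heterogeneous populations
under Assumption~\ref{A2}, and for all populations of identical agents
when $b\ge b_0$. For scalar integrators with uniformly bounded states,
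one bit achieves the exponent $4/3$, and no fixed number of bits improves
it. We leave open the sharp gap for heterogeneous populations that
violate Assumption~\ref{A2}, the rates $b<b_0$, and games in which the
agents also choose their schedulers and encoders.

\end{document}
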